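# A short proof of asymptotic normality of the TMLE for a population of causally connected units

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider one network of $N$ units, each with baseline covariates, a discrete treatment and a bounded outcome. Van der Laan (2014) showed that the targeted maximum likelihood estimator (TMLE) of the mean outcome under a stochastic intervention is asymptotically normal, even when the outcome regression is estimated inconsistently. His conditions are bounded connectivity, locally dependent covariates, positivity, and entropy, consistency, rate and linearity conditions on the nuisance estimators. We give a short, self-contained proof. An exact identity expresses the estimation error through a single empirical process and three terms that the assumptions control directly. One form of Stein's identity then yields both the tail bound needed for chaining and the normal limit. The companion theorem, conditional on the covariates, is a special case. We read the two dependence conditions as the original proof needs them: each unit influences a bounded number of others, and the covariates have a dependency graph of bounded degree. Counterexamples show that neither requirement can be omitted. Treatment mechanisms are compared in total variation, which is equivalent to the supremum norm for finitely many treatment levels.

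**Keywords:** networks; targeted maximum likelihood estimation; stochastic intervention; dependency graph; Stein's method

## 1 Introduction and motivation

Large-sample theory for causal effects usually rests on independent replication. When treatments and outcomes respond to the data of a unit's friends, an entire study may be one realization of one experiment. Van der Laan [1] constructed a TMLE for this situation. His main result, Theorem 2 of [1], gives its first-order expansion and normal limit for a single time-point intervention.

The proof in [1] is long. The estimator is expanded in stages, which produces six remainder terms. Five empirical processes are shown to be asymptotically equicontinuous, by counting index patterns in moments of all orders. Three limit theorems, two of them proved by the method of moments, are then merged into one. This takes twelve lemmas, and the expansion is repeated for the version that conditions on the covariates.

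We replace this argument by one identity and three short lemmas. The main step is to choose a summand for which the expansion is exact, so that only one empirical process appears. All its summands have a common dependency graph, so covariates, treatments and outcomes need no separate limit theorems. We use no lemma of [1], and we prove the required central limit theorem and maximal inequality in full.

We retain the conditions of [1] on the nuisance estimators and obtain all conclusions of its Theorems 2 and 4. The printed conditions require some interpretation, and two of them are insufficient if taken literally. Sections 3.1 and 3.2 give the details.

### 1.1 A bibliographic remark

Sofrygin and van der Laan [2] developed the estimator further. The closest alternative proof known to us is that of Ogburn et al. [3], who also allow growing degrees and latent dependence, which we do not treat. They apply Stein's method to the components of the first-order term and handle the remainders by adapting the argument of [1]. The use of Stein's method for this estimator is thus due to them. Emmenegger et al. [4] and Balkus et al. [5] study cross-fitted estimators, which differ from the one considered here. Empirical processes under neighborhood dependence are studied by Lee and Song [6], and through graph coloring by Jin et al. [7].

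Our probabilistic tools are classical. Central limit theorems for dependency graphs appear in Janson [8] and Baldi and Rinott [9]; see also Ross [10]. The proof of Lemma 2(b) is Stein's argument [11] in the characteristic function form of Tikhomirov [12]. Lemma 2(a) is Janson's inequality [13] with a worse constant, proved by a differential inequality in the manner of Chatterjee [14]. Lemma 3 is Dudley's chaining [15]. Splitting the error of a TMLE into an empirical process and a remainder is standard [16]. Our contribution is the exact identity (6) and the reduction that it permits.

### 1.2 Organization of article

**Section 2:** We define the model, the target parameter and the TMLE.

**Section 3:** We state the theorem, compare it with the statement in [1], and give two counterexamples.

**Section 4:** We deduce the theorem for the parameter conditional on the covariates.

**Section 5:** We summarize. The proof of the main theorem is in the Appendix.

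## 2 Formulation of estimation problem

**Data and model:** We observe $O_i=(W_i,A_i,Y_i)$, $i=1,\ldots,N$, with $A_i$ discrete and $Y_i\in[0,1]$. Unit $i$ has a fixed set of friends $F_i\ni i$. The summary $C_i^A=c_i^A(W)\in\mathcal C^A$ is a function of $(W_j:j\in F_i)$. The summary $C_i^Y=c_i^Y(A,W)\in\mathcal C^Y$ is a function of $(A_j,W_j:j\in F_i)$. Under the true distribution $P_0$:

- $W=(W_1,\ldots,W_N)$ has distribution $Q_{W,0}$.
- Given $W$, the $A_i$ are independent with distributions $\bar g_0(\cdot\mid C_i^A)$.
- Given $(A,W)$, the $Y_i$ are independent with distributions $\bar Q_{Y,0}(\cdot\mid C_i^Y)$ and means $\bar Q_0(C_i^Y)$.

These objects may change with $N$. We write $P_0f$ for the expectation of $f(O)$. Any treatment mechanism $\bar g$ defines $g(a\mid w)=\prod_i\bar g(a_i\mid c_i^A(w))$. The intervention $g^*$ is a specified conditional distribution of $A$ given $W$.

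**Target parameter:** For a bounded function $u$ on $\mathcal C^Y$, put

$$
G_i^g u=\sum_a u\big(c_i^Y(a,W)\big)\,g(a\mid W),\qquad
H(g,Q_W)u=\frac1N\sum_{i=1}^N E_{Q_W}G_i^g u .
$$

Thus $H(g,Q_W)$ is the average of the distributions of the $C_i^Y$. Its density is denoted $\bar h(g,Q_W)$ in [1]. Let $Q_{W,N}$ be the point mass at the observed $W$, and let $\bar g_N$ be an estimator of $\bar g_0$. We abbreviate

$$
H_0=H(g_0,Q_{W,0}),\quad H_0^*=H(g^*,Q_{W,0}),\quad H_N=H(g_N,Q_{W,N}),\quad H_N^*=H(g^*,Q_{W,N}).
$$

The target parameter is $\psi_0=H_0^*\bar Q_0$.

**TMLE:** The clever covariate and its estimator are the density ratios $\tilde h_0=dH_0^*/dH_0$ and $\tilde h_N=dH_N^*/dH_N$. As in [1], they are assumed to exist as functions on $\mathcal C^Y$. Hence

$$
H_0^*u=H_0(\tilde h_0u),\qquad H_N^*u=H_N(\tilde h_Nu). \tag{1}
$$

An initial estimator of $\bar Q_0$ is updated to $\bar Q_N^*$ by logistic regression on $\tilde h_N$, with the initial fit as offset. The TMLE is $\psi_N^*=H_N^*\bar Q_N^*$. All we use about the update is its score equation,

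$$
\sum_{i=1}^N\tilde h_N(C_i^Y)\{Y_i-\bar Q_N^*(C_i^Y)\}=0. \tag{2}
$$

## 3 Asymptotic normality of the TMLE

A graph on $\{1,\ldots,N\}$ is a *dependency graph* for $X_1,\ldots,X_N$ if $(X_i:i\in I)$ and $(X_j:j\in J)$ are independent whenever $I$ and $J$ are disjoint and no edge joins them. The *neighborhood* $S_i$ consists of $i$ and the vertices adjacent to it.

For triples $\theta=(\tilde h,\bar Q,\bar g)$, define

$$
d(\theta,\theta')=\max\Big\{\|\tilde h-\tilde h'\|_\infty,\ \|\bar Q-\bar Q'\|_\infty,\ \sup_{c\in\mathcal C^A}\sum_a|\bar g(a\mid c)-\bar g'(a\mid c)|\Big\}.
$$

Let $\theta_N=(\tilde h_N,\bar Q_N^*,\bar g_N)$ and $\theta_0=(\tilde h_0,\bar Q^*,\bar g_0)$. Here $\bar Q^*$ is a nonrandom function that may differ from $\bar Q_0$. Put $\Delta=\bar Q_0-\bar Q^*$.

**Theorem 1** (Theorem 2 of [1]). *Assume the following, with a class $\mathcal F$ and constants $K,M$ that do not depend on $N$.*

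**Entropy condition:** *With probability one $\theta_N\in\mathcal F$. The covering numbers of $\mathcal F$ satisfy $\int_0^\eta\sqrt{\log\mathcal N(\epsilon,\mathcal F,d)}\,d\epsilon<\infty$ for some $\eta>0$.*

**Universal bound and positivity:** *We have $|\tilde h|,|\bar Q|\le M$ for all $(\tilde h,\bar Q,\bar g)\in\mathcal F$, and $\tilde h_0$ is bounded.*

**Uniform consistency and rate condition:** *We have $d(\theta_N,\theta_0)=o_P(1)$, and both*

$$
R_{N,1}=-H_0\{(\tilde h_N-\tilde h_0)(\bar Q_N^*-\bar Q^*)\}
\quad\text{and}\quad
R_{N,4}=(H_N-H_0)\{(\tilde h_N-\tilde h_0)\Delta\}
$$

*are $o_P(N^{-1/2})$.*

**Asymptotic linearity condition:** *We have*

$$
L_N\equiv-\{H(g_N,Q_{W,0})-H_0\}(\tilde h_0\Delta)=\frac1N\sum_{i=1}^N f^1_{A,i}+o_P(N^{-1/2}),
$$

*where $f^1_{A,i}$ is a function of $A_i$ and $(W_j:j\in F_i)$, with $E_0(f^1_{A,i}\mid W)=0$ and $P_0(f^1_{A,i})^4\le M^4$.*

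**Bounded connectivity:** *There are sets $R_i\supset F_i$ such that, under $g^*$, the distribution of $(A_j:j\in F_i)$ given $W$ depends only on $(W_j:j\in R_i)$. Each $R_i$ has at most $K$ elements, and each unit lies in at most $K$ of the $R_i$.*

**Bounded dependence of covariates:** *$W_1,\ldots,W_N$ have a dependency graph with neighborhoods of size at most $K$.*

**First-order approximation:** *Then*

$$
\psi_N^*-\psi_0=\frac1N\sum_{i=1}^N(f_i-P_0f_i)+o_P(N^{-1/2}), \tag{3}
$$

*where*

$$
f_i=\tilde h_0(C_i^Y)\{Y_i-\bar Q^*(C_i^Y)\}+G_i^{g^*}\bar Q_0-G_i^{g_0}(\tilde h_0\Delta)+f^1_{A,i}.
$$

**Weak convergence:** *There is an orthogonal decomposition $f_i-P_0f_i=f_{Y,i}+f_{A,i}+f_{W,i}$, with*

$$
\begin{aligned}
f_{Y,i}&=\tilde h_0(C_i^Y)\{Y_i-\bar Q_0(C_i^Y)\},\\
f_{A,i}&=(\tilde h_0\Delta)(C_i^Y)-G_i^{g_0}(\tilde h_0\Delta)+f^1_{A,i},\\
f_{W,i}&=G_i^{g^*}\bar Q_0-P_0G_i^{g^*}\bar Q_0 .
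\end{aligned}
$$

*Let $R_A(i,j)$ indicate that $F_i\cap F_j\neq\emptyset$, and let $R_W(i,j)$ indicate that $f_{W,i}$ and $f_{W,j}$ are dependent. Suppose that the limits*

$$
\sigma_Y^2=\lim\frac1N\sum_iP_0f_{Y,i}^2,\qquad
\sigma_A^2=\lim\frac1N\sum_{i,j}R_A(i,j)P_0f_{A,i}f_{A,j},\qquad
\sigma_W^2=\lim\frac1N\sum_{i,j}R_W(i,j)P_0f_{W,i}f_{W,j}
$$

*exist, and let $\sigma^2$ be their sum. Then $N^{-1/2}\sum_i(f_i-P_0f_i)$ and $\sqrt N(\psi_N^*-\psi_0)$ both converge in distribution to $N(0,\sigma^2)$.*

**Alternative expression of the variance:** *With $R_2=\max(R_A,R_W)$,*

$$
\sigma^2=\lim\frac1N\sum_{i,j}R_2(i,j)\operatorname{Cov}(f_i,f_j).
$$

### 3.1 Comparison with the original statement

**Notation:** The terms $R_{N,1}$, $R_{N,4}$ and $f_i$ are those of [1]. In particular, its $f^1_{W,i}+f^2_{W,i}$ equals $G_i^{g^*}\bar Q_0-G_i^{g_0}(\tilde h_0\Delta)$. Following the Appendix of [1], we remove a redundant factor $1/N$ from $D^*_{Y,i}$ and from the linearity condition, and we center the $f_i$ in the last variance formula. Requiring $R_i\supset F_i$ only amounts to replacing $R_i$ by $R_i\cup F_i$.

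**Two conventions:** The distance in [1] does not say how the treatment argument of $\bar g$ is handled. We sum over it. For finitely many treatment levels this is equivalent to taking the maximum, while for infinitely many it is the stronger reading. Also, the moment calculations in [1] need all moments of $f^1_{A,i}$, and we take its universal bound to cover these terms. We need only four moments.

**Two necessary clarifications:** The printed conditions bound the sizes of $F_i$ and $R_i$, but not the number of these sets to which a unit belongs. They also ask only that each single $W_i$ be independent of the covariates outside a bounded set. The proof in [1] uses that each summand is independent of all but boundedly many others, and the printed conditions do not imply this. Our last two conditions supply what is missing. Our bound on membership is automatic if friendship is symmetric and $R_i=F_i$. The dependency graph condition is automatic for independent covariates.

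### 3.2 Counterexamples to the literal readings

In both examples the treatments are independent fair coin flips, $g_N=g^*=g_0$, and the initial regression estimator is the constant $1/2$. Then $\tilde h_N=\tilde h_0=1$, and (2) gives $\bar Q_N^*\equiv\bar Y$ and $\psi_N^*=\bar Y$, the average outcome.

Each $Y_i$ will be a fair $0$–$1$ covariate recorded in a fixed coordinate of $C_i^Y$, and $\bar Y\to\psi_0=1/2$ in probability. All conditions on the estimators therefore hold with $\bar Q^*\equiv1/2$ and $R_{N,1}=R_{N,4}=L_N=f^1_{A,i}=0$. Moreover $f_{Y,i}=f_{A,i}=0$ and $f_{W,i}=Y_i-1/2$.

**An influential unit:** Let the $W_i$ be independent fair bits. For $i\le\sqrt N$ take $F_i=R_i=\{1,i\}$ and $Y_i=W_1$. For the other units take $F_i=R_i=\{i\}$ and $Y_i=W_i$. No unit has more than two friends, and $\sigma^2=1/2$. Yet $\sqrt N(\bar Y-1/2)$ converges to the sum of $W_1-1/2$ and an independent $N(0,1/4)$ variable, which is not normal.

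**A hidden common bit:** This example is of a kind familiar from pairwise independence; compare [17]. Let $\zeta,W_1,W_3,\ldots$ be independent fair bits, and put $W_{2k}=W_{2k-1}+\zeta \pmod 2$. Take $F_i=R_i=\{i\}$ and $Y_i=W_i$. Each $W_i$ is independent of the vector of all covariates outside its pair, and $\sigma^2=1/4$. However, the centered outcomes within a pair cancel if $\zeta=1$ and coincide if $\zeta=0$. The limit of $\sqrt N(\bar Y-1/2)$ is thus an equal mixture of a point mass at zero and $N(0,1/2)$.

## 4 The TMLE conditional on the covariates

Fix a value of $W$ for each $N$, and let probabilities refer to the conditional distribution $P_0^W$. The target is now $\psi_0^W=H_N^*\bar Q_0$.

**Theorem 2** (Theorem 4 of [1]). *Replace $Q_{W,0}$ by $Q_{W,N}$ in all definitions. Suppose that the first four conditions of Theorem 1 hold under $P_0^W$, that $|F_i|\le K$, and that each unit lies in at most $K$ of the $F_i$. Let $f_i^W=\tilde h_0(C_i^Y)\{Y_i-\bar Q^*(C_i^Y)\}+f^1_{A,i}$. Then $f_i^W-P_0^Wf_i^W=f_{Y,i}+f_{A,i}$, and*

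$$
\psi_N^*-\psi_0^W=\frac1N\sum_i(f_i^W-P_0^Wf_i^W)+o_P(N^{-1/2}).
$$

*If the limits $\sigma_Y^2$ and $\sigma_A^2$ exist under $P_0^W$, then $\sqrt N(\psi_N^*-\psi_0^W)\Rightarrow_d N(0,\sigma_Y^2+\sigma_A^2)$. This variance equals $\lim N^{-1}\sum_{i,j}R_A(i,j)\operatorname{Cov}(f_i^W,f_j^W\mid W)$.*

**Proof.** Apply Theorem 1 with $Q_{W,0}$ equal to the point mass at the given value $w$. The graph without edges is a dependency graph for constants. Only $g^*(\cdot\mid w)$ matters, so we may regard $g^*$ as free of $W$ and take $R_i=F_i$. Finally, $f_{W,i}=0$ and $f_i-f_i^W$ is constant. □

## 5 Summary and concluding remarks

The proof separates the algebra of the estimator from the dependence in the data. The estimator enters through (1) and (2), which give the exact identity (6). The network enters the limit theory through one dependency graph and one Lipschitz bound. We never need weak convergence of the whole empirical process, so the auxiliary Theorem 3 of [1] plays no role.

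Exactness also shows what the rate conditions are for. Under the other conditions of Theorem 1, (6) and (A1) below show that (3) holds if and only if $R_{N,1}-R_{N,4}=o_P(N^{-1/2})$.

# Appendix

## General template of proof of Theorem 1

We first derive the exact identity and reduce the theorem to two statements, (A1) and (A2). The remaining sections prove them.

Since $d(\theta_N,\theta_0)=o_P(1)$, the functions $\tilde h_0$ and $\bar Q^*$ are bounded by $M+1$ for all large $N$. After enlarging $M$, we may assume that the universal bound holds on $\mathcal F\cup\{\theta_0\}$.

**The exact identity:** For $\theta=(\tilde h,\bar Q,\bar g)$, define

$$
\phi_i(\theta)=G_i^{g^*}(\bar Q+\Delta)+\tilde h(C_i^Y)\{Y_i-\bar Q(C_i^Y)\}-G_i^{g}(\tilde h_0\Delta),
$$

$$
Z_N(\theta)=\frac1{\sqrt N}\sum_{i=1}^N\{\phi_i(\theta)-P_0\phi_i(\theta)\}.
$$

Expectations are taken at fixed $\theta$, before an estimator is substituted. Note that $f_i=\phi_i(\theta_0)+f^1_{A,i}$.

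At $\theta_N$ the middle terms sum to zero by (2). Using (1) for $H_N^*\Delta$, we get

$$
\frac1N\sum_i\phi_i(\theta_N)=\psi_N^*+H_N\{(\tilde h_N-\tilde h_0)\Delta\}. \tag{4}
$$

For fixed $\theta$, put $e=\bar Q-\bar Q^*$, so that $\bar Q+\Delta=\bar Q_0+e$ and $\bar Q_0-\bar Q=\Delta-e$. Using (1) for $H_0^*e$, we get

$$
\begin{aligned}
\frac1N\sum_iP_0\phi_i(\theta)
&=\psi_0+H_0(\tilde h_0e)+H_0\{\tilde h(\Delta-e)\}-H(g,Q_{W,0})(\tilde h_0\Delta)\\
&=\psi_0-H_0\{(\tilde h-\tilde h_0)e\}+H_0\{(\tilde h-\tilde h_0)\Delta\}-\{H(g,Q_{W,0})-H_0\}(\tilde h_0\Delta).
\end{aligned} \tag{5}
$$

At $\theta=\theta_N$ the last line is $\psi_0+R_{N,1}+H_0\{(\tilde h_N-\tilde h_0)\Delta\}+L_N$. Subtracting it from (4) gives

$$
\boxed{\ \psi_N^*-\psi_0=N^{-1/2}Z_N(\theta_N)+L_N+R_{N,1}-R_{N,4}.\ } \tag{6}
$$

**Reduction:** Let $v_N=N^{-1}\sum_{i,j}\operatorname{Cov}(f_i,f_j)$. We will prove

$$
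Z_N(\theta_N)-Z_N(\theta_0)=o_P(1), \tag{A1}
$$

$$
N^{-1/2}\sum_i(f_i-P_0f_i)\Rightarrow_d N(0,\sigma^2)\quad\text{if } v_N\to\sigma^2. \tag{A2}
$$

Inserting (A1) and the rate and linearity conditions into (6) gives (3). The normal limit then follows from (A2), once we have computed $v_N$.

**The variance:** Substituting $Y_i-\bar Q^*(C_i^Y)=Y_i-\bar Q_0(C_i^Y)+\Delta(C_i^Y)$ into $f_i$ gives $f_i=f_{Y,i}+f_{A,i}+G_i^{g^*}\bar Q_0$. Here $f_{Y,i}$ has mean zero given $(A,W)$, and $f_{A,i}$ is a function of $(A,W)$ with mean zero given $W$. This proves the stated decomposition and shows that all cross terms vanish:

$$
\operatorname{Cov}(f_i,f_j)=P_0f_{Y,i}f_{Y,j}+P_0f_{A,i}f_{A,j}+P_0f_{W,i}f_{W,j}.
$$

The first term is zero for $i\ne j$, by conditional independence of the outcomes. The second is zero if $R_A(i,j)=0$, because given $W$ its factors depend on disjoint sets of independent treatments. The third is zero if $R_W(i,j)=0$. Hence $v_N\to\sigma_Y^2+\sigma_A^2+\sigma_W^2$. Since $R_A(i,i)=1$, the covariance vanishes whenever $R_2(i,j)=0$, which gives the alternative expression.

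## One dependency graph for all summands

**Lemma 1** *There is a graph with neighborhoods of size at most $D=K^5$ that is a dependency graph both for $(f_i)_{i\le N}$ and for $(\phi_i(\theta)-\phi_i(\theta'))_{i\le N}$, for all fixed $\theta,\theta'$.*

**Proof.** The claim concerns only the distribution of $O$. By the quantile transform we may therefore generate $A_i$ from $(C_i^A,U_{A_i})$ and $Y_i$ from $(C_i^Y,U_{Y_i})$, where the $U$'s are independent uniform variables, independent of $W$. The dependency graph of the covariates, with neighborhoods $S_l$, is then also one for $\xi_l=(W_l,U_{A_l},U_{Y_l})$.

Both $\phi_i(\theta)$ and $f_i$ are functions of $(\xi_l:l\in B_i)$, where $B_i=\bigcup_{j\in F_i}R_j$. Each $B_i$ has at most $K^2$ elements, and each unit lies in at most $K^2$ of the $B_i$.

Join $i\neq k$ if $B_k$ meets $S_l$ for some $l\in B_i$. This relation is symmetric, and neighborhoods have size at most $K^2\cdot K\cdot K^2$. If $I$ and $J$ are disjoint and not joined, then $\bigcup_{i\in I}B_i$ and $\bigcup_{k\in J}B_k$ are disjoint and not joined in the graph of the covariates. The two collections of summands are therefore independent. □

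## A tail bound and a normal limit from one identity

**Lemma 2** *Let $X_1,\ldots,X_N$ have mean zero and a dependency graph with neighborhoods of size at most $D$. Put $Z=N^{-1/2}\sum_jX_j$ and $v=EZ^2$. For every real $t$:*

*(a) If all $|X_j|\le b$, then $Ee^{tZ}\le e^{Db^2t^2}$.*

*(b) If all $EX_j^4\le b^4$, then $|Ee^{\mathrm itZ}-e^{-vt^2/2}|\le (D^{5/2}b^2t^2+D^2b^3|t|^3)/\sqrt N$.*

**Proof.** Let $x_j=X_j/\sqrt N$ and $T_j=\sum_{k\in S_j}x_k$, where $S_j$ is the neighborhood of $j$. Since $x_j$ has mean zero and is independent of $Z-T_j$,

$$
E\,Ze^{zZ}=\sum_jE\big[x_j(1-e^{-zT_j})e^{zZ}\big]. \tag{7}
$$

We use this with $z=t$ for (a) and with $z=\mathrm it$ for (b).

(a) Let $m(t)=Ee^{tZ}$. If $|t|Db\le\sqrt N$, then $|tT_j|\le1$, so $|1-e^{-tT_j}|\le2|tT_j|\le2|t|Db/\sqrt N$. Then (7) gives $|m'(t)|\le2Db^2|t|\,m(t)$. If $|t|Db>\sqrt N$, the same bound follows from $|Z|\le b\sqrt N\le Db^2|t|$. Integrating $m'/m$ from $0$ to $t$ proves (a).

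(b) Let $\varphi(t)=Ee^{\mathrm itZ}$ and $V=\sum_jx_jT_j$. Then $EV=\sum_jEx_jZ=v$. From (7) and $|1-e^{-\mathrm iy}-\mathrm iy|\le y^2/2$ we obtain

$$
|\varphi'(t)+tv\varphi(t)|\le|t|\,E|V-v|+\frac{t^2}2\sum_jE|x_j|T_j^2 .
$$

By the inequalities of Hölder and Minkowski, $E|x_j|T_j^2\le D^2b^3N^{-3/2}$ and $E(x_jT_j)^2\le D^2b^4N^{-2}$. The variables $x_jT_j$ and $x_kT_k$ are independent unless $k$ is within graph distance three of $j$, which leaves at most $D^3$ values of $k$. Hence $\operatorname{Var}V\le D^5b^4/N$, and

$$
|\varphi'(t)+tv\varphi(t)|\le(D^{5/2}b^2|t|+D^2b^3t^2)/\sqrt N .
$$

The claim now follows from

$$
\varphi(t)-e^{-vt^2/2}=\int_0^te^{-v(t^2-s^2)/2}\{\varphi'(s)+sv\varphi(s)\}\,ds,
$$

in which the exponential factor is at most one. □

## (A1): Asymptotic equicontinuity

**Lemma 3** *Statement (A1) holds.*

**Proof.** For $\theta,\theta'\in\mathcal F\cup\{\theta_0\}$ we have

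$$
|\phi_i(\theta)-\phi_i(\theta')|\le\Lambda\,d(\theta,\theta'),\qquad\Lambda=(1+M)(2+KM). \tag{8}
$$

Indeed, the three terms of $\phi_i$ have Lipschitz constants $1$, $1+2M$ and $KM(1+M)$. For the third, $G_i^g$ integrates a function bounded by $M(1+M)$ against a product of at most $K$ treatment distributions. The $\ell^1$ distance between two such products is at most the sum of the distances between their factors.

For $k\ge0$, take one point of $\mathcal F$ from each ball in a minimal cover of radius $2^{-k-1}$, and add $\theta_0$. The resulting set $\Theta_k$ has at most $n_k=1+\mathcal N(2^{-k-1},\mathcal F,d)$ points, and it approximates every element of $\mathcal F$ within $2^{-k}$. Define

$$
\Gamma_k=\max\big\{|Z_N(\theta)-Z_N(\theta')|:\ \theta\in\Theta_k,\ \theta'\in\Theta_{k+1},\ d(\theta,\theta')\le2^{1-k}\big\}.
$$

By (8) and Lemma 1, Lemma 2(a) applies to each of these increments with $b=\Lambda2^{2-k}$. Put $\tau_k=\Lambda\sqrt D\,2^{2-k}$. For $t>0$, Jensen's inequality gives

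$$
e^{tE\Gamma_k}\le Ee^{t\Gamma_k}\le2n_{k+1}^2e^{\tau_k^2t^2}.
$$

Optimizing over $t$ yields $E\Gamma_k\le\gamma_k\equiv2\tau_k\sqrt{\log(2n_{k+1}^2)}$. The $\gamma_k$ do not depend on $N$, and $\sum_k\gamma_k<\infty$ by the entropy condition.

Suppose that $\theta\in\mathcal F$ and $d(\theta,\theta_0)\le2^{-m}$. Set $\theta^{(m)}=\theta_0$, and for $k>m$ choose $\theta^{(k)}\in\Theta_k$ within $2^{-k}$ of $\theta$. Then $d(\theta^{(k)},\theta^{(k+1)})\le2^{1-k}$. Since $Z_N$ has continuous paths by (8), telescoping gives $|Z_N(\theta)-Z_N(\theta_0)|\le\sum_{k\ge m}\Gamma_k$, simultaneously for all such $\theta$. By Markov's inequality, for every $\epsilon>0$,

$$
P_0\big(|Z_N(\theta_N)-Z_N(\theta_0)|>\epsilon\big)\le P_0\big(d(\theta_N,\theta_0)>2^{-m}\big)+\frac1\epsilon\sum_{k\ge m}\gamma_k .
$$

Let $N\to\infty$ and then $m\to\infty$. □

## (A2): Weak convergence of the first-order approximation

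The $\phi_i(\theta_0)$ are uniformly bounded, so the variables $X_i=f_i-P_0f_i$ have uniformly bounded fourth moments. By Lemmas 1 and 2(b), the characteristic function of $N^{-1/2}\sum_iX_i$ at each $t$ is $e^{-v_Nt^2/2}+O(N^{-1/2})$. Lévy's continuity theorem gives (A2), including the case $\sigma^2=0$. This completes the proof of Theorem 1. □
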